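# Pointwise Lexicographic Fairness: Impossibility and Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexifair model minimizes the largest group loss, then the second largest, and so on. The most direct way to approximate it is *pointwise*: each of the $\ell$ largest group losses should exceed its lexifair value by at most $\alpha$. Diana et al. (2021) gave an example on which this requirement is unstable, and proved their guarantees for a relaxation. We characterize when the relaxation can be removed.

For linear prediction over any compact convex parameter set, with each of $K$ groups having features in a given subspace, there are only two cases at each level $\ell$. If the parameter set has a certain exchange property, an efficient algorithm is pointwise lexifair for every convex Lipschitz loss, using $O(\log(2K/\delta)/\alpha^2)$ samples per group. Otherwise, under absolute loss, no finite sample size suffices for any learner. For randomized cost-sensitive classification, a class is learnable for all choices of disjoint groups if and only if it has finite VC dimension and is a delta-matroid. Every other class fails with three groups.

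## 1 Introduction

Minimax fairness protects the group with the highest loss and says nothing about the others. Lexicographic fairness, or *lexifairness*, was brought to supervised learning by Diana, Gill, Globus-Harris, Kearns, Roth and Sharifi-Malvajerdi [6] to extend that protection down the ranking. It determines target losses $\gamma_1\ge\dots\ge\gamma_K$. One would like to learn a model whose $j$th highest group loss is at most $\gamma_j+\alpha$ for every $j$.

Diana et al. set this goal aside. In their three-group example, an arbitrarily small error at the first level changes the answer at the third by a constant. They instead compare a model with competitors that pass a sequence of approximate tests, and prove that this notion generalizes. The slack in those tests may depend on the competitor and may be negative, so the out-of-sample guarantee is weak. If $h$ is within $\alpha$ of minimax optimal, give it first-level slack $\alpha$, give every other model slack $-\alpha$, and use zero slack afterwards. No competitor survives the first test, and $h$ meets their Definitions 3 and 4 at every level.

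It is therefore worth asking how much of the original goal can be recovered. One unstable example does not show which model classes are affected. Nor does it rule out a learner that avoids the instability by some other method. We answer both questions. Roughly, pointwise lexifairness is learnable exactly when a conflict between two groups can be settled without affecting a third.

### 1.1 Our Contributions

Our first result is a dichotomy for regression (Theorem 2). It covers every compact convex parameter set, every assignment of feature subspaces to groups, and every level $\ell$. We define a geometric *$\ell$-exchange property*. When it fails, there is a fixed accuracy that no learner can guarantee under absolute loss, however many samples it takes. When it holds, the uniform convergence rate is achievable for every convex Lipschitz loss, with no dependence on $\ell$. By comparison, the generalization bound of [6] for relaxed convex lexifairness loses a factor $\ell$, and hence $\ell^2$ in sample size.

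The property is easy to check in natural cases. For the Euclidean ball, three levels are learnable if and only if the groups' feature spaces are pairwise orthogonal. Per-group models coupled by submodular budgets are learnable at all levels. For every $\ell\ge2$, some polytope is learnable at level $\ell$ but not at level $\ell+1$.

Our second result is a characterization for classification (Theorem 3). Mixtures over a class $\mathcal H$ are learnable for all disjoint groups exactly when $\mathcal H$ is a delta-matroid of finite VC dimension $d$. Then $\tilde O(d/\alpha^2)$ samples per group suffice at all levels, as for ordinary agnostic learning. In contrast, thresholds and halfspaces fail at level three and accuracy $1/20$.

Finally, we ask when a generalization theorem in the style of [6] holds pointwise, so that every in-sample solution is good out of sample. In regression this happens only when the groups are completely decoupled (Theorem 4). In the other learnable cases, the learner must discard some of the preferences it sees in the data.

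The scope of the negative results is as follows. The unattainable accuracy depends on the class. The general regression lower bound is for absolute loss, and we do not claim it for each convex loss. The classification theorem quantifies over groups, and we leave open a characterization for one fixed choice of groups.

### 1.2 Related Work

The pointwise requirement is Definition 2 of Diana et al. [6], and their example is the starting point for our hard instances. They also observe that decoupled classifiers [7] avoid tradeoffs between groups. Henzinger et al. [10] call the requirement element-wise approximation, and go on to study other notions and their behavior under noise. Hartman et al. [9] compute a related relaxation from approximate single-objective solvers.

The closest positive results are due to Abernethy, Schapire and Syed [1]. For an exactly known feasible set, they show that minimizing an exponential loss approximates the first two levels quickly, while later levels can converge arbitrarily slowly. They also show that on each fixed polytope the iterative method converges as its tolerance vanishes. Our losses are unknown and our guarantees are uniform over distributions. In this setting polytopes fall on both sides of the dichotomy. None of these papers characterizes the learnable classes.

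Several of our tools come from elsewhere. Algorithm 1 is a form of progressive filling [3]. Lexicographic optimization over polymatroids goes back to Fujishige [8]. Delta-matroids arose from the study of greedy algorithms [4, 5], and Lemma 3 is a form of their known greedy property. Our regression proof uses serial dictatorship [13] and preference changes in the style of Maskin [11]. Root and Ahn [12] likewise analyze general constraints through pairs of agents, in order to characterize group strategy-proof mechanisms.

## 2 Model and Definitions

An *instance* $\mathcal P$ specifies a distribution for each of $K$ groups. The learner receives $n$ independent samples from each group and outputs a model from a known convex class. It may be randomized and computationally unbounded. Such a learner can simulate $n$ draws from the uniform mixture of the groups, so our lower bounds also apply to i.i.d. sampling.

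Write $L_k(h)\in[0,1]$ for the expected loss of $h$ on group $k$, and $\hat L_k(h)$ for its empirical loss. Let $L_{(j)}(h)$ be the $j$th largest of the $L_k(h)$. A *lexifair* model $h^*$ minimizes $(L_{(1)},\dots,L_{(K)})$ in lexicographic order. Put $\gamma_j=L_{(j)}(h^*)$. Throughout, $1\le\ell\le K$.

**Definition 1 (Pointwise Lexifairness).** A model $h$ is *pointwise $(\ell,\alpha)$-lexifair* if $L_{(j)}(h)\le\gamma_j+\alpha$ for all $j\le\ell$.

Our algorithms give the stronger guarantee

$$L_k(h)\le\max\{L_k(h^*),\gamma_\ell\}+\alpha\qquad\text{for every group }k.\tag{1}$$

Sorting both sides shows that (1) implies Definition 1.

**Definition 2 (Unlearnability).** Level $\ell$ is *unlearnable at accuracy $\alpha_0>0$* if, for every $n$ and every learner, there is an instance on which the output fails to be pointwise $(\ell,\alpha_0)$-lexifair with probability at least $1/3$.

### 2.1 Regression and the Exchange Property

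Let $\Theta$ be a nonempty compact convex subset of a Euclidean space, scaled to lie in the unit ball. Let $V_1,\dots,V_K$ be subspaces, which may overlap or coincide. A data point of group $k$ is a pair $(x,y)$ with $x\in V_k$, $\|x\|\le1$ and $|y|\le1$.

The loss of $\theta$ is $\lambda(\langle\theta,x\rangle,y)$. We call $\lambda:\mathbb R\times[-1,1]\to\mathbb R$ *admissible* if it is continuous and each $\lambda(\cdot,y)$ is convex on $\mathbb R$ and restricts to a 1-Lipschitz map from $[-1,1]$ to $[0,1]$. Examples are the absolute loss $|a-y|/2$ and the squared loss $(a-y)^2/4$.

Let $\theta_k$ be the orthogonal projection of $\theta$ onto $V_k$, which we call group $k$'s *view* of $\theta$. Both $L_k$ and $\hat L_k$ are convex functions of this view. We write $\theta_U=(\theta_k)_{k\in U}$ and $\Theta_k=\{\theta_k:\theta\in\Theta\}$.

**Definition 3 (Exchange Property).** A *conflict* consists of a set $U\subseteq[K]$, distinct groups $i,j\notin U$, and models $f,g\in\Theta$ with $f_U=g_U$, such that some $w\in V_j$ satisfies

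$$\langle w,h\rangle\le\langle w,f\rangle<\langle w,g\rangle\qquad\text{for all }h\in\Theta\text{ with }h_{U\cup\{i\}}=f_{U\cup\{i\}}.\tag{2}$$

A model $h\in\Theta$ *settles* the conflict if

$$h_j=g_j,\qquad h_i\in[f_i,g_i],\qquad h_k=f_k\ \text{ for all }k\ne i,j,$$

where $[f_i,g_i]$ is the line segment. The *$\ell$-exchange property* holds if every conflict with $|U|\le\ell-3$ can be settled.

In a conflict the views of $U$ are held fixed, and group $j$ can advance in direction $w$ only if group $i$ gives way. The exchange property says that no one else need be affected when it does. The property is vacuous for $\ell\le2$.

### 2.2 Classification and Delta-Matroids

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have at least two members. As in [6], the models are finite mixtures $p\in\Delta\mathcal H$, evaluated by expected loss. The groups $\mathcal G_k\subseteq\mathcal X$ are disjoint. A label is a pair of costs $(y_0,y_1)\in[0,1]^2$, and $h$ pays $y_{h(x)}$. We take distributions to be finitely supported, so that lexifair models exist. No bound depends on the support size.

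**Definition 4 (Delta-Matroid [4, 5]).** The class $\mathcal H$ is a *delta-matroid* if its restriction $\mathcal H|_X$ to each finite set $X$ has the following property. Whenever $h,g\in\mathcal H|_X$ differ at $x$, there is a point $x'$ at which they differ, possibly $x'=x$, such that flipping $h$ on the set $\{x,x'\}$ gives a member of $\mathcal H|_X$.

Examples include the independent sets of a matroid, and the classifiers that override a fixed baseline on at most $d$ points.

## 3 Testing and Uniform Convergence Preliminaries

Our hard instances use the standard two-point method.

**Fact 1.** Let $\mathcal P^0$ and $\mathcal P^1$ differ in only one group, and put $\mathcal P^\epsilon=(1-\epsilon)\mathcal P^0+\epsilon\mathcal P^1$. Suppose that for each $\epsilon\in(0,1)$, no model is pointwise $(\ell,\alpha_0)$-lexifair for both $\mathcal P^0$ and $\mathcal P^\epsilon$. Then level $\ell$ is unlearnable at accuracy $\alpha_0$.

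*Proof.* For $\epsilon=1/(3n)$, the two sample distributions are within total variation distance $1/3$. The two success probabilities therefore sum to at most $4/3$. ∎

Our upper bounds use the usual Rademacher complexity estimates.

**Fact 2 ([2, 14]).** With probability at least $1-\delta$, we have $|\hat L_k(h)-L_k(h)|\le\beta$ for all models and groups. In regression with an admissible loss, one can take $\beta=2/\sqrt n+\sqrt{\ln(2K/\delta)/(2n)}$. In classification with VC dimension $d$, one can take $\beta=O\big(\sqrt{(d\ln(2n)+\ln(2K/\delta))/n}\big)$.

## 4 Finding Pointwise Lexifair Models

We use one algorithm in both settings. Let $B_j=\{k:L_k(h^*)>\gamma_j\}$, so that $|B_j|\le j-1$. Call a model *Pareto optimal for $B$* if no model is weakly better for every group in $B$ and strictly better for one of them.

**Claim 1.** The model $h^*$ is Pareto optimal for each $B_j$.

The difficulty with empirical losses is that a group in $B_j$ may appear to want something it does not want, at great cost to the groups below it. We therefore optimize surrogates for which this cannot happen.

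**Definition 5 (Safe Surrogates).** Functions $\tilde L_1,\dots,\tilde L_K$ are *$(\ell,\tau)$-safe* if:

1. $|\tilde L_k(h)-L_k(h)|\le\tau$ for all models and groups.
2. For every $j\le\ell$ and every model $q$, some model $r$ has $\tilde L_k(r)\le\tilde L_k(q)$ for all $k\in B_j$, and $L_k(r)\le\gamma_j$ for all $k\notin B_j$.

> **Algorithm 1: DescendingCaps**
>
> **Input:** surrogates $\tilde L_k$, error bound $\tau$, number of rounds $T$.
>
> Set $\rho=1/(KT^2)$, tolerance $s=\tau$ and caps $c=(1,\dots,1)$. Let $q$ be any model.
>
> For $t=T-1,\dots,0$, and within each round for $k=1,\dots,K$:
>
> 1. Let $c'$ be $c$ with its $k$th entry replaced by $t/T$.
> 2. Find $h$ minimizing $\max_m(\tilde L_m(h)-c'_m)$ to within $\rho$.
> 3. If the value at $h$ is at most $s+\rho$, set $(q,c,s)\leftarrow(h,c',s+\rho)$.
>
> **Output:** $q$.

**Theorem 1.** If the surrogates are $(\ell,\tau)$-safe, the output of Algorithm 1 satisfies (1) with $\alpha=2\tau+2/T$.

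Both proofs are in Appendix A. The algorithm does not need to know $\ell$. Each of its $KT$ subproblems is an ordinary minimax problem. In regression, it can be solved by $O(\rho^{-2})$ projected subgradient steps. In classification, multiplicative weights solves it with $O(\rho^{-2}\log 2K)$ calls to a cost-sensitive classification oracle.

## 5 Pointwise Lexifair Regression Models

**Theorem 2 (Dichotomy for Regression).** Fix $\Theta$, $V_1,\dots,V_K$ and $\ell$.

1. If the $\ell$-exchange property fails, then under absolute loss level $\ell$ is unlearnable at some accuracy $\alpha_0>0$.
2. If it holds, then for every admissible loss and all $\alpha,\delta\in(0,1)$, Algorithm 1 achieves (1) with probability at least $1-\delta$. It uses $O(\log(2K/\delta)/\alpha^2)$ samples per group and solves $O(K/\alpha)$ minimax problems.

### 5.1 The Lower Bound

We make group $i$ either indifferent between $f$ and $g$, or very slightly in favor of $f$. In the first case group $j$ is entitled to its view of $g$. In the second, the groups below $j$ are entitled to their views of $f$. A learner that cannot tell the cases apart must satisfy both demands, which amounts to settling the conflict.

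We first describe losses that we can realize. A *ridge sum* for group $k$ is a finite sum

$$F(\theta)=c+\sum_m a_m\,|\langle\theta-\theta^m,x_m\rangle|,$$

with $c\in\mathbb R$, $a_m\ge0$, $\theta^m\in\Theta$, and unit vectors $x_m\in V_k$. For all small enough $\kappa>0$, the function $1/4+\kappa F$ is the expected absolute loss of a distribution for group $k$. To obtain it, put mass $2\kappa a_m$ on $(x_m,\langle\theta^m,x_m\rangle)$. Put the remaining mass $\mu$ on $(0,y)$, where $\mu y/2=1/4+\kappa c$. This label is valid because $y\to1/2$ as $\kappa\to0$.

For $f\in\Theta$ and an orthonormal basis $(e_m)$ of $V_k$, let

$$D_k^f(\theta)=\sum_m|\langle\theta-f,e_m\rangle|.$$

This vanishes exactly when $\theta_k=f_k$. Given $g\in\Theta$ with $g_i\ne f_i$, choose the basis of $V_i$ with $e_1$ parallel to $g_i-f_i$, and let

$$I(\theta)=D_i^f(\theta)+|\langle\theta-g,e_1\rangle|-\|g_i-f_i\|.\tag{3}$$

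Then $I\ge0$, with equality exactly when $\theta_i\in[f_i,g_i]$.

*Proof of Theorem 2, part 1.* Take a conflict with $u=|U|\le\ell-3$ that cannot be settled. Condition (2) implies $g_i\ne f_i$, so $I$ is defined. Let $A=[K]\setminus(U\cup\{i,j\})$, which is nonempty.

Let $(v_m)$ be a basis of the orthogonal complement of $g_j-f_j$ in $V_j$, and define the ridge sum

$$J(\theta)=|\langle\theta-g,w\rangle|+\sum_m|\langle\theta-g,v_m\rangle|.$$

Since $\langle w,g-f\rangle>0$, the vectors $w$ and $v_m$ span $V_j$. So $J$ vanishes exactly when $\theta_j=g_j$. Also $J(f)=\langle w,g-f\rangle$, and (2) gives

$$J(h)\ge J(f)\quad\text{for all }h\in\Theta\text{ with }h_{U\cup\{i\}}=f_{U\cup\{i\}}.\tag{4}$$

Let $C$ exceed $J$, $I+D_i^f$ and every $D_k^f$ throughout $\Theta$. For $\epsilon\in[0,1]$, define

$$F_k=\begin{cases}3C+D_k^f & k\in U,\\ 2C+I+\epsilon D_i^f & k=i,\\ C+J & k=j,\\ D_k^f & k\in A.\end{cases}$$

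Fix one small $\kappa$, and realize $L_k=1/4+\kappa F_k$ for $\epsilon=0$ and $\epsilon=1$ by instances that differ only in group $i$. Their mixtures $\mathcal P^\epsilon$ realize the intermediate values. Under every model the groups in $U$ have the highest losses, followed by $i$, then $j$, then $A$.

When $\epsilon=0$, the model $g$ attains the smallest possible value at each of the first $u+2$ ranks. A pointwise $(\ell,\alpha)$-lexifair model for $\mathcal P^0$ must therefore have

$$I\le\alpha/\kappa,\qquad J\le\alpha/\kappa,\qquad D_k^f\le\alpha/\kappa\quad(k\in U).$$

When $\epsilon>0$, the first $u+1$ ranks are minimized exactly by the models that agree with $f$ on $U\cup\{i\}$. Among these, $f$ minimizes the next rank by (4). It also has $F_k=0$ on $A$. Hence $f$ is lexifair and $\gamma_{u+3}=1/4$. Since $u+3\le\ell$, a pointwise $(\ell,\alpha)$-lexifair model for $\mathcal P^\epsilon$ must have

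$$D_k^f\le\alpha/\kappa\quad(k\in A).$$

A zero of the continuous function $\max\{I,\,J,\,\max_{k\ne i,j}D_k^f\}$ in $\Theta$ would settle the conflict. By compactness, its minimum on $\Theta$ is some $a_0>0$, which does not depend on $\epsilon$. Fact 1 now applies with $\alpha_0=\kappa a_0/2$. ∎

### 5.2 The Upper Bound

The exchange property concerns two groups at a time. We show that it controls how any set $B$ of fewer than $\ell$ groups affects the others.

A *profile* on $B$ is a family of strictly convex functions $F_k:V_k\to\mathbb R$, for $k\in B$. We write $F_k(h)$ for $F_k(h_k)$. The *peak* of $F_k$ is its minimizer over $\Theta_k$. A model $p$ is *efficient* if every $h\in\Theta$ with $F_k(h)\le F_k(p)$ for all $k\in B$ has $h_B=p_B$. The options that $p$ leaves to the other groups are

$$E_B(p)=\{h_{[K]\setminus B}:h\in\Theta,\ h_B=p_B\}.$$

**Lemma 1 (Only Peaks Matter).** Assume the $\ell$-exchange property, and let $|B|\le\ell-1$. If $p$ and $q$ are efficient for two profiles on $B$ with the same peaks, then $E_B(p)=E_B(q)$.

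So the groups outside $B$ are unaffected by how the groups inside resolve their tradeoffs. This suggests that a surrogate is safe as long as every true favorite of a group remains a favorite. The next lemma confirms this for convex losses.

**Lemma 2.** Assume the $\ell$-exchange property, and let $|B|\le\ell-1$. For $k\in B$, let $L_k,\tilde L_k:V_k\to\mathbb R$ be convex, and suppose every minimizer of $L_k$ over $\Theta_k$ also minimizes $\tilde L_k$ there. Let $p$ be Pareto optimal for $B$ under the $L_k$. Then for every $q\in\Theta$ there is $r\in\Theta$ with

$$\tilde L_k(r)\le\tilde L_k(q)\quad(k\in B),\qquad r_k=p_k\quad(k\notin B).$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 2, part 2.* Work on the event of Fact 2. Compute $m_k\in[\min_\Theta\hat L_k,\ \min_\Theta\hat L_k+\beta]$, and flatten each empirical loss near its minimum:

$$\tilde L_k=\max\{\hat L_k,\ m_k+2\beta\}.$$

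This function is convex and within $4\beta$ of $L_k$ on $\Theta$. If $\theta$ minimizes $L_k$ over $\Theta$, then $\hat L_k(\theta)\le\min_\Theta\hat L_k+2\beta$. So $\theta$ also minimizes $\tilde L_k$.

For each $j\le\ell$, Claim 1 lets us apply Lemma 2 with $B=B_j$ and $p=h^*$. Hence the surrogates are $(\ell,4\beta)$-safe. Take $T=\lceil4/\alpha\rceil$, take $n$ large enough that $\beta\le\alpha/16$, and apply Theorem 1. ∎

### 5.3 Applying the Dichotomy

We now place three families on one side or the other. Scaling $\Theta$ does not affect the exchange property, so we omit the normalization.

**Claim 2 (Submodular Budgets).** Let the $V_k$ be pairwise orthogonal. Let $C_k\subseteq V_k$ be compact and convex, and let $\phi_k:V_k\to\mathbb R$ be convex with $\min_{C_k}\phi_k=0$. Let $b:2^{[K]}\to\mathbb R_{\ge0}$ be nondecreasing and submodular. Then the exchange property holds at every level for

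$$\Theta=\Big\{\theta\in C_1+\dots+C_K:\ \sum_{k\in S}\phi_k(\theta_k)\le b(S)\ \text{ for all }S\subseteq[K]\Big\}.$$

The proof is in Appendix B. A constant function $b$ gives a single shared budget.

**Corollary 1 (Norm-Bounded Linear Models).** Let $\Theta$ be the unit ball, with $K\ge3$ nonzero subspaces. If they are pairwise orthogonal, all $K$ levels are learnable as in Theorem 2. Otherwise level three is unlearnable at some accuracy, under both absolute and squared loss.

*Proof.* In the orthogonal case, the possible tuples of views are those of Claim 2 with $C_k$ the unit ball of $V_k$, $\phi_k=\|\cdot\|^2$ and $b\equiv1$.

Otherwise take distinct $i,j,k$ with $V_j\not\perp V_k$, and a unit vector $f\in V_i$. Take a unit vector $g\in V_j$ with $g_k\ne0$, choosing its sign so that $g_k\ne f_k$. The only model with view $f_i$ is $f$, so $w=g$ gives a conflict with $U=\emptyset$. The only model with view $g_j$ is $g$, which does not settle it.

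For squared loss, repeat the proof in Section 5.1 with $I=0$, $J=\|\theta_j-g_j\|^2$ and $D_m^f=\|\theta_m-f_m\|^2$. These are sums of squared ridge terms and are realized in the same way. Inequality (4) is trivial, and $J$ and $D_k^f$ have no common zero in the ball. ∎

**Corollary 2 (Every Cutoff Occurs).** For every $\ell\ge2$, some polytope with $K=\ell+1$ groups has the $\ell$-exchange property but not the $(\ell+1)$-exchange property.

*Proof.* Let the $V_k$ be the coordinate axes, and let

$$\Theta=\{\theta\in[0,1]^{\ell+1}:\ \theta_1+\dots+\theta_\ell\le\ell-1,\quad\theta_2+\dots+\theta_{\ell+1}\le\ell-1\}.$$

Any $\ell-1$ coordinates can be set freely, so there is no conflict with $|U|\le\ell-3$.

Now take $U=\{2,\dots,\ell-1\}$, $i=1$ and $j=\ell$. Let $f$ and $g$ be the indicator vectors of $U\cup\{1,\ell+1\}$ and $U\cup\{\ell\}$. The first budget makes this a conflict, with $w$ the $\ell$th coordinate vector. The second budget prevents it from being settled. ∎

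## 6 Pointwise Lexifair Classification Models

Classification losses are linear in the model, so the hard instances of Section 5 are unavailable. They are also additive over points, which lets the learner treat each point separately. The resulting criterion is combinatorial.

**Theorem 3 (Dichotomy for Classification).**

1. If $\mathcal H$ is not a delta-matroid, or has infinite VC dimension, there are three disjoint groups for which level three is unlearnable at some accuracy. If Definition 4 fails on a set of $m$ points, this holds at every accuracy below $1/(3m+6)$.
2. Suppose $\mathcal H$ is a delta-matroid of finite VC dimension $d$. For any $K$ disjoint groups and $\alpha,\delta\in(0,1)$, Algorithm 1 achieves (1) with $\ell=K$ and probability at least $1-\delta$. The number of samples per group is

$$n=O\Big(\frac d{\alpha^2}\log\frac{2Kd}{\alpha\delta}\Big).$$

*Proof of part 1.* Suppose Definition 4 fails on $X$, with $|X|=m$, for $h$, $g$ and a point $x_2$. Keeping $h$ and $x_2$ fixed, choose such a $g$ whose disagreement set $D$ with $h$ is inclusion-minimal. Then $|D|\ge3$. By minimality, $g$ is the only member of $\mathcal H|_X$ that differs from $h$ at $x_2$ and agrees with $h$ on $X\setminus D$.

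Choose distinct $x_1,x_3\in D\setminus\{x_2\}$. For a mixture $p$, let $\varphi_x$ be the probability that it disagrees with $h$ at $x$, and let $\sigma=\sum_{x\in X\setminus D}\varphi_x$. The uniqueness of $g$ gives

$$\varphi_{x_2}\le\min\{\varphi_{x_1},\varphi_{x_3}\}+\sigma.\tag{5}$$

Let $\mathcal G_2=\{x_2\}$ and $\mathcal G_3=\{x_3\}$, and let $\mathcal G_1$ be the rest of the domain. We use the losses

$$L_1=\frac23+\frac{(1-\epsilon)\sigma/m+\epsilon\varphi_{x_1}}3,\qquad L_2=\frac{2-\varphi_{x_2}}3,\qquad L_3=\frac{\varphi_{x_3}}3.$$

Groups 2 and 3 each need only one labeled point. For group 1 at $\epsilon=0$, give each point of $X\setminus D$ mass $1/m$, with cost $2/3$ for agreeing with $h$ and $1$ for disagreeing. Put the remaining mass on $x_1$, with both costs $2/3$. At $\epsilon=1$, put all mass on $x_1$, with cost $2/3$ for agreeing and $1$ for disagreeing. Always $L_1\ge L_2\ge L_3$.

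For $\epsilon=0$, the classifier $g$ shows that $\gamma_1=2/3$ and $\gamma_2=1/3$. For $0<\epsilon<1$, attaining $L_1=2/3$ forces $\sigma=\varphi_{x_1}=0$, and then $\varphi_{x_2}=0$ by (5). So $h$ is lexifair and $\gamma_3=0$.

A model that is pointwise $(3,\alpha)$-lexifair for both instances has $\sigma\le3m\alpha$, $\varphi_{x_2}\ge1-3\alpha$ and $\varphi_{x_3}\le3\alpha$. By (5), this requires $\alpha\ge1/(3m+6)$. Apply Fact 1.

If the VC dimension is infinite, we use the usual no-free-lunch argument. Let groups 2 and 3 be single points with zero costs. Make group 1 uniform on $10n$ other points that are shattered, with a uniformly random fixed labeling and zero-one loss. Then $\gamma_1=0$, while the learner's expected loss is at least $9/20$. For some labeling, its loss exceeds $1/8$ with probability at least $(9/20-1/8)/(7/8)>1/3$. ∎

Thresholds and halfspaces violate Definition 4 on four collinear points: take $h=0000$, $g=1110$, and the third point. They are therefore unlearnable at accuracy $1/20$.

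The construction uses costs only to supply constant offsets. It also works under zero-one loss if each group contains an additional point on which all classifiers agree, since noisy labels at those points supply the offsets.

For part 2, the surrogate ignores every point at which the sample does not clearly identify the cheaper prediction. The delta-matroid property makes this safe, and it also implies that little loss is ignored in total. The proof is in Appendix C.

## 7 Generalization

The generalization theorem of [6] applies to every in-sample solution, whereas our algorithm first alters the empirical losses. We show that this difference is unavoidable. In the regression setting, call $\Theta$ *decoupled* if every tuple in $\Theta_1\times\dots\times\Theta_K$ is the tuple of views of some model.

**Theorem 4 (In-Sample Solutions).** If $\Theta$ is decoupled, then on the event of Fact 2 every empirically lexifair model is pointwise $(K,2\beta)$-lexifair. Otherwise there are $\alpha_0>0$ and a fixed instance with absolute loss such that, with probability at least $1/2-o(1)$ as $n\to\infty$, no empirically lexifair model is pointwise $(2,\alpha_0)$-lexifair.

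*Proof.* In a decoupled class, an empirically lexifair model minimizes every $\hat L_k$. This proves the first statement.

If $\Theta$ is not decoupled, there are a group $i$ and models $f,g$ such that no model combines the view $f_i$ with the views $g_k$ for all $k\ne i$. Otherwise we could build any tuple by replacing one view at a time. In particular $f_i\ne g_i$.

Realize $L_i=1/4+\kappa(C+I)$, with $I$ as in (3), and $L_k=1/4+\kappa D_k^g$ for $k\ne i$. Here $C$ exceeds every $D_k^g$ on $\Theta$. Then $g$ is lexifair and $\gamma_2=1/4$.

The data points for the terms $|\langle\theta-f,e_1\rangle|$ and $|\langle\theta-g,e_1\rangle|$ have equal mass. The first is sampled more often than the second with probability tending to $1/2$. With probability tending to one, every support point is sampled, and group $i$ has the highest empirical loss under every model.

When all these events occur, $\hat L_i$ is minimized only at the view $f_i$. Every empirically lexifair model then has that view. On the compact set of models with that view, $\max_{k\ne i}D_k^g$ is bounded below by a positive constant. Hence so is $L_{(2)}-\gamma_2$. ∎

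## A Proofs from Section 4

*Proof of Claim 1.* Suppose $h$ is weakly better than $h^*$ for all of $B_j$ and strictly better for one member. By convexity, the same is true of $(1-s)h^*+sh$ for $0<s\le1$. For small $s$, continuity ensures that the groups in $B_j$ still have the $|B_j|$ highest losses. None of the first $|B_j|$ sorted losses has increased, and their sum has decreased. This contradicts the lexifairness of $h^*$. ∎

*Proof of Theorem 1.* The algorithm maintains $\tilde L_m(q)\le c_m+s$ for all $m$, and $\tau\le s\le\tau+1/T$. Caps never increase, and during round $t$ they are all at least $t/T$.

Fix a group $k$, and choose $j\le\ell$ with $\gamma_j=\max\{L_k(h^*),\gamma_\ell\}$. Then $k\notin B_j$. We show that step $(t,k)$ is accepted whenever $t/T\ge\gamma_j$.

Let $r$ be the model that Definition 5 provides for the current $q$. For $m\in B_j$,

$$\tilde L_m(r)\le\tilde L_m(q)\le c_m+s=c'_m+s.$$

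For $m\notin B_j$,

$$\tilde L_m(r)\le\gamma_j+\tau\le t/T+s\le c'_m+s.$$

The optimum of the subproblem is thus at most $s$, and the step is accepted.

It follows that the final cap satisfies $c_k\le\gamma_j+1/T$. Therefore $L_k(q)\le c_k+s+\tau\le\gamma_j+2\tau+2/T$. ∎

## B Proofs from Section 5

We twice use the following way to *move a peak*. Let $F$ be strictly convex on $V_k$, and let $z\in\Theta_k$. Let $Q$ be a finite set of points, each either equal to $z$ or with $F$-value larger than $F(z)$. Define

$$F'(v)=\max\{F(v)-F(z),\ \eta\|v-z\|^2\}.$$

For $\eta>0$ this function is strictly convex, has peak $z$, and is at least $F-F(z)$. For small $\eta$ it equals $F-F(z)$ on $Q$. Hence

$$F'(v)\le F'(a)\ \Longrightarrow\ F(v)\le F(a)\qquad\text{for all }a\in Q,\ v\in V_k.\tag{6}$$

*Proof of Lemma 1.* Fix a profile $F$ and an order on $B$. In *serial dictatorship*, each group in turn picks its best view among the models consistent with earlier picks. Each pick is unique by strict convexity. The outcome is efficient, because any model with different views on $B$ is strictly worse for the first group at which it differs. Since $E_B$ depends only on the views of $B$, we also apply it to tuples of picks.

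**Step 1: The options left by serial dictatorship do not depend on the order.** It suffices to swap two adjacent groups $i,j$. Their set of predecessors $U$ has size at most $|B|-2\le\ell-3$. Put $R=U\cup\{i,j\}$. Let $a$ be the picks of $R$ when $i$ goes first, and $b$ the picks when $j$ goes first. Then $a_U=b_U$. We show that $E_R(a)\subseteq E_R(b)$.

If $a_j=b_j$, then $a_i$ is still available to $i$ in the second order, so $a=b$. Otherwise $F_j(b_j)<F_j(a_j)$. Let $f$ be any model extending $a$, and let $g$ extend $b$.

The point $a_j$ minimizes $F_j$ over the convex set $\{h_j:h\in\Theta,\ h_{U\cup\{i\}}=f_{U\cup\{i\}}\}$. So $F_j$ has a subgradient $-w$ at $a_j$ such that $\langle w,v-a_j\rangle\le0$ for all $v$ in that set. The subgradient inequality gives

$$\langle w,b_j-a_j\rangle\ge F_j(a_j)-F_j(b_j)>0.$$

Thus (2) holds, and some model $h$ settles the conflict. We have $F_i(a_i)\le F_i(b_i)$ and $h_i\in[a_i,b_i]$, so $F_i(h_i)\le F_i(b_i)$. But $h$ agrees with $b$ on $U\cup\{j\}$, and $b_i$ is the unique best view under that constraint. Hence $h_i=b_i$.

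So $h$ extends $b$ and agrees with $f$ outside $R$. This proves the inclusion, and symmetry gives $E_R(a)=E_R(b)$. The later groups therefore make the same picks in both orders and leave the same options. Call this common set of options $E(F)$.

**Step 2: $E(F)$ depends only on the peaks.** If two profiles differ only at group $k$ and have the same peak there, put $k$ first. The two outcomes are identical. For the general case, change one group at a time.

**Step 3: Models $p,q$ that are efficient for the same profile have $E_B(p)=E_B(q)$.** We induct, over all profiles at once, on the number $m$ of groups $k\in B$ with $p_k\ne q_k$. The case $m=0$ is immediate, so let $m\ge1$.

If $F_k(p)\ne F_k(q)$, let $z_k$ be the better of $p_k$ and $q_k$. Otherwise let $z_k$ be their midpoint. Move the peak of $F_k$ to $z_k$, with $Q=\{p_k,q_k\}$. By (6), both $p$ and $q$ remain efficient for the new profile $F'$.

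Let $S=\{k\in B:z_k=p_k\}$. It contains every group at which $p$ and $q$ agree. It also contains a group at which they differ, because efficiency of $p$ gives some $k$ with $F_k(q)>F_k(p)$.

Run serial dictatorship for $F'$ with the groups of $S$ first, and let $p'$ extend the outcome. The model $p$ gives all these groups their peaks, so $p'_S=p_S$. Thus $p$ and $p'$ differ at fewer than $m$ groups of $B$. By induction, $E_B(p)=E_B(p')=E(F')$. The same argument gives $E_B(q)=E(F')$, which completes the induction.

By Step 3, every model that is efficient for $F$ leaves the options $E(F)$. Step 2 then proves the lemma. ∎

*Proof of Lemma 2.* We first construct a profile $F$ for which $p$ is efficient and whose peaks $z_k$ minimize the $L_k$.

If $p_k$ minimizes $L_k$ over $\Theta_k$, set $z_k=p_k$ and $F_k(v)=\|v-p_k\|^2$. Otherwise let $z_k$ be any minimizer. For small $\eta>0$, the strictly convex function $L_k(v)+\eta\|v-p_k\|^2$ is smaller at $z_k$ than at $p_k$. Obtain $F_k$ by moving its peak to $z_k$, with $Q=\{p_k\}$.

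In both cases, $F_k(v)\le F_k(p_k)$ implies that $v=p_k$ or $L_k(v)<L_k(p_k)$. Since $p$ is Pareto optimal for $B$, it is efficient for $F$.

For $\epsilon>0$, consider the profile $G_k(v)=\tilde L_k(v)+\epsilon\|v-z_k\|^2$. By hypothesis its peaks are also the $z_k$. Let $q^\epsilon$ minimize $\sum_{k\in B}G_k$ among models $h$ with $G_k(h)\le G_k(q)$ for all $k\in B$. This model is efficient for $G$. Indeed, averaging it with a weakly better model that has different views on $B$ would lower the sum.

By Lemma 1, $E_B(q^\epsilon)=E_B(p)$. So some $r^\epsilon\in\Theta$ agrees with $q^\epsilon$ on $B$ and with $p$ outside $B$. For $k\in B$,

$$\tilde L_k(r^\epsilon)\le G_k(q^\epsilon)\le G_k(q)\le\tilde L_k(q)+4\epsilon.$$

Take $r$ to be a limit point of $r^\epsilon$ as $\epsilon\to0$. ∎

*Proof of Claim 2.* Fix a conflict. Put $u_k=\phi_k(f_k)$ and $v_k=\phi_k(g_k)$, and write $u(S),v(S)$ for their sums over $S$.

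Consider the point that agrees with $f$ on $U\cup\{i\}$, has view $(1-s)f_j+sg_j$ at $j$, and has zero-cost views in the remaining $C_k$. By (2), it lies outside $\Theta$ for every $s\in(0,1]$. So it violates the budget of some fixed set $S$ for arbitrarily small $s$. Monotonicity of $b$ lets us take $S\subseteq U\cup\{i,j\}$, and feasibility of $f$ forces $j\in S$. By convexity, for these $s$,

$$u(S)+s(v_j-u_j)>b(S)\ge u(S).$$

Hence $u(S)=b(S)$ and $v_j>u_j$. Since $g$ is feasible and agrees with $f$ on $U$, we get $i\in S$ and $v_i+v_j\le u_i+u_j$. In particular $v_i<u_i$.

Let $h$ agree with $g$ on $\{i,j\}$ and with $f$ elsewhere. On a set $R$, it costs no more than $f$ unless $j\in R$ and $i\notin R$. In that case $S\cap R\subseteq U\cup\{j\}$, and the cost of $h$ on $R$ is

$$v(S\cap R)+u(S\cup R)-u(S)\le b(S\cap R)+b(S\cup R)-b(S)\le b(R).$$

So $h\in\Theta$, and it settles the conflict. ∎

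## C Proofs from Section 6

Throughout this appendix, $\mathcal H$ is a delta-matroid of VC dimension $d$, restricted to a finite set $X$.

Suppose each point of a set $W\subseteq X$ has a preferred prediction. Let $\pi(h)\subseteq W$ be the set of points at which $h$ makes that prediction. Call $h$ *maximal* if no $h'\in\mathcal H$ has $\pi(h')\supsetneq\pi(h)$.

**Lemma 3.** If $h$ is maximal and $g\in\mathcal H$, then some $r\in\mathcal H$ agrees with $h$ outside $W$ and has $\pi(r)\supseteq\pi(g)$.

*Proof.* Among the maximal classifiers that agree with $h$ outside $W$, let $r$ be closest to $g$ in Hamming distance. Suppose $x\in\pi(g)\setminus\pi(r)$.

Apply Definition 4 to $r,g,x$, obtaining $r'$ by flipping $\{x,x'\}$. Maximality of $r$ forces $x'\in\pi(r)$. So $r'$ agrees with $h$ outside $W$ and is closer to $g$. It therefore cannot be maximal, and some $s\in\mathcal H$ has

$$\pi(s)\supsetneq\pi(r')=(\pi(r)\setminus\{x'\})\cup\{x\}.$$

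Maximality of $r$ gives $x'\notin\pi(s)$. Thus $\pi(s)$ has at least two points outside $\pi(r)$.

Now apply Definition 4 to $s,r,x'$. This restores the preferred prediction at $x'$ and flips at most one other point. That point is not in $\pi(r)\setminus\{x'\}$, where $s$ and $r$ agree. The resulting classifier makes the preferred prediction on all of $\pi(r)$ and on at least one more point. This contradicts the maximality of $r$. ∎

**Lemma 4.** Any two members of $\mathcal H$ differ on at most $10d$ points.

*Proof.* Let $h,g$ differ exactly on $D$. We show by induction that at least $2^{|D|/2}$ members agree with them outside $D$. This is clear if $D$ is empty.

Otherwise pick $x\in D$. Definition 4 gives $h'$ whose disagreement set with $g$ lies in $D\setminus\{x\}$ and has size at least $|D|-2$. By induction, at least $2^{|D|/2-1}$ of the members being counted agree with $g$ at $x$. By symmetry, the same bound holds for those that agree with $h$ at $x$.

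If $|D|\ge d$, Sauer's lemma [14] bounds the number of labelings of $D$ by $(e|D|/d)^d$. So $t=|D|/d$ satisfies $2^{t/2}\le et$, which implies $t<10$. ∎

*Proof of Theorem 3, part 2.* For the analysis, let $X$ be the set of feature values in the supports of the group distributions. Fix any $h_0\in\mathcal H$. For $x\in X\cap\mathcal G_k$, let $a(x)$ be the probability of $x$ in group $k$ times $\mathbb E[y_1-y_0\mid x]$. Then

$$L_k(h)=L_k(h_0)+\sum_{x\in X\cap\mathcal G_k}a(x)\big(h(x)-h_0(x)\big).$$

The same identity holds for $\hat L_k$, with the empirical coefficients $\hat a(x)$.

Let $n_x$ be the number of occurrences of $x$ in the sample, and put $\Lambda=\ln(4Kn/\delta)$. Set $\tilde a(x)=\hat a(x)$ if $|\hat a(x)|>\sqrt{2n_x\Lambda}/n$, and $\tilde a(x)=0$ otherwise. Define

$$\tilde L_k(h)=\hat L_k(h_0)+\sum_{x\in X\cap\mathcal G_k}\tilde a(x)\big(h(x)-h_0(x)\big),$$

and extend it linearly to mixtures. Only sampled points contribute, so the learner can compute it. We check that these surrogates are safe.

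**Signs.** Condition on the sampled features. Then $n\hat a(x)$ is a sum of $n_x$ independent variables in $[-1,1]$. By Hoeffding's inequality, it deviates from its mean by more than $\sqrt{2n_x\Lambda}$ with probability at most $2e^{-\Lambda}$. At most $Kn$ points are sampled. So with probability at least $1-\delta/2$, every nonzero $\tilde a(x)$ has $a(x)\tilde a(x)>0$. Assume this event, and the event of Fact 2 with failure probability $\delta/2$.

**Accuracy.** By Lemma 4 and the Cauchy–Schwarz inequality,

$$|\tilde L_k(h)-\hat L_k(h)|\le\sum_{x\in X\cap\mathcal G_k:\ h(x)\ne h_0(x)}\frac{\sqrt{2n_x\Lambda}}n\le\sqrt{\frac{20d\Lambda}n}.$$

The first condition of Definition 5 therefore holds with $\tau=O(\sqrt{d\Lambda/n})$.

**Safety.** Fix $j\le K$ and a mixture $q$. Let $W$ be the set of points in the groups of $B_j$ with $a(x)\ne0$, and prefer the cheaper prediction at each. Every classifier in the support of the lexifair mixture $h^*$ is maximal. Otherwise, replacing it would contradict Claim 1.

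Draw $h\sim h^*$ and $g\sim q$ independently, and let $r$ be given by Lemma 3. For $k\in B_j$, the sign condition and $\pi(r)\supseteq\pi(g)$ give $\tilde L_k(r)\le\tilde L_k(g)$. For $k\notin B_j$, the group $\mathcal G_k$ is disjoint from $W$, so $L_k(r)=L_k(h)$. Taking expectations, the distribution of $r$ satisfies the second condition of Definition 5.

The surrogates are thus $(K,\tau)$-safe. The stated sample size makes $\tau\le\alpha/4$, and Theorem 1 with $T=\lceil4/\alpha\rceil$ completes the proof. ∎
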